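# Clus-Lin: A Near-Minimax Algorithm for Heterogeneous Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ agents that play $d$-dimensional linear contextual bandits in parallel for $T$ rounds. Their parameters are unknown but lie within Euclidean distance $\varepsilon$ of one another. Existing upper bounds charge at least $\varepsilon\sqrt d$ per decision for sharing data, while the known lower bound charges $\varepsilon$. We close this gap. For all $d,M,T$ and $\varepsilon\in[0,2]$, the minimax regret is

$$\min\{MT,d\sqrt{MT}\}+M\min\{\varepsilon T,d\sqrt T\}+M\sqrt{\min\{d,T\}},$$

up to a factor $O(\sqrt{\log(2+MT)})$. Our algorithm, Clus-Lin, shares a feature with the Clus-UCB index: a neighbor's data count against a hypothesis only after the neighbor has been allowed a small shift. We also show that $\varepsilon$ need not be known in the range where sharing helps, and that adaptation to every $\varepsilon$ is impossible.

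## 1 Introduction

In a linear contextual bandit, a learner repeatedly receives a set of feature vectors, picks one, and observes a noisy linear function of it. In dimension $d$, the optimal regret over $T$ rounds is $d\sqrt T$ up to logarithmic factors (Dani et al., 2008; Abbasi-Yadkori et al., 2011).

When $M$ agents face such problems, learning separately costs about $Md\sqrt T$. If the problems are identical, pooling the data reduces the leading term to $d\sqrt{MT}$. In many applications the problems are only similar, so pooled data are biased. This paper determines how much that bias must cost.

### 1.1 Related Work

Wang et al. (2021) studied finite-armed bandits whose means differ across agents by at most a known $\varepsilon$. Do et al. (2023) formulated the linear contextual version treated here. For $T$ of order at least $d^2$, they proved the lower bound

$$\Omega\big(d\sqrt{MT}+\min\{\varepsilon MT,\ dM\sqrt T\}\big).$$

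The regret bound of their algorithm, H-LinUCB, has leading terms

$$\widetilde O\big(d\sqrt{MT}+\min\{\varepsilon dMT,\ dM\sqrt T\}\big).$$

These agree for very similar or very dissimilar agents. In between, they leave a gap of up to a factor $d$.

One can also regard the pooled data as a single misspecified linear bandit. In sequential play this costs $\varepsilon\sqrt d$ per decision (Lattimore et al., 2020; Foster et al., 2020). For general misspecification, the factor $\sqrt d$ is unavoidable up to logarithms (Du et al., 2020; Lattimore et al., 2020), so this reduction cannot close the gap.

Sharper results need additional structure. With one fixed action set and sequential play, an adversarial linear bandit algorithm (Bubeck et al., 2012) can be run on the pooled stream. Huang et al. (2025) characterize the regret when the parameters are drawn from a Gaussian population. We allow worst-case parameters and action sets that vary adaptively across agents and rounds.

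A related algorithm is Clus-UCB, which Gore and Chaporkar (2025) designed for arms in clusters of known width. Its index is related to that of Magureanu et al. (2014). We combine a similar treatment of neighbors with four existing tools:

- the log-determinant exploration rule of Foster et al. (2020), which extends the reduction of Foster and Rakhlin (2020);
- regularized inverse-propensity vectors, as in Camilleri et al. (2021);
- synchronization triggered by information growth, as in Wang et al. (2020);
- counting the rounds in which a parallel design doubles, as in Chan et al. (2021).

### 1.2 Our Contributions

- We propose **Clus-Lin**, which pays $O(\varepsilon)$ per decision for heterogeneity, with no dimension factor. It synchronizes $O(Md\log(2+MT))$ times.
- We determine the minimax regret for all $d,M,T,\varepsilon$ up to a square-root logarithmic factor, including the cost of simultaneous play.
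- Without knowing $\varepsilon$, we attain the same rate up to a logarithmic factor for all $\varepsilon\le d/\sqrt T$. We prove that no algorithm does so for all $\varepsilon$.

## 2 Model and Problem Formulation

### 2.1 Linear Bandit Framework

Agent $m\in\{1,\dots,M\}$ has an unknown parameter $\theta_m\in\mathbb R^d$ with $\|\theta_m\|\le1$. In round $t$ it receives a finite nonempty set $\mathcal X_{t,m}$ in the Euclidean unit ball. The environment may choose these sets using the parameters, the past and its own randomness.

All agents then choose actions $x_{t,m}\in\mathcal X_{t,m}$ simultaneously and observe

$$y_{t,m}=\langle x_{t,m},\theta_m\rangle+\eta_{t,m}.$$

Given the past, the current sets and the current actions, the noises are independent, with mean zero and variance at most one. Agents can exchange information through a server between rounds.

**Regret:** The regret of an algorithm is

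$$R=\mathbb E\sum_{t=1}^T\sum_{m=1}^M\max_{x\in\mathcal X_{t,m}}\langle x-x_{t,m},\theta_m\rangle.$$

**Notation:** We write $\|u\|_B^2=u^\top Bu$, use $C$ for universal constants, and set

$$n=MT,\qquad \Lambda=\log(2+n),\qquad N=\min\{T,d\Lambda\},\qquad \omega=d\sqrt{\Lambda/n}.$$

### 2.2 Clustered Agent Structure

The agents form a *cluster of width* $\varepsilon\in[0,2]$ if $\|\theta_m-\theta_{m'}\|\le\varepsilon$ for all $m,m'$. Let $R^*(\varepsilon)$ be the minimax regret over such instances when $\varepsilon$ is known. Our upper bounds depend only on the spread $\rho$, defined by

$$\theta^\circ=\frac1M\sum_m\theta_m,\qquad \rho^2=\frac1M\sum_m\|\theta_m-\theta^\circ\|^2\le\min\{1,\varepsilon^2/2\}.$$

### 2.3 Shifted Evidence

To test whether an arm can have mean $\mu$, Clus-UCB adds a one-sided divergence $I^+(\hat\mu',\mu-\beta)$ for each sample from a neighbor. Here $\hat\mu'$ is the neighbor's empirical mean and $\beta$ is the cluster width. The width thus enters *inside* each neighbor's divergence, before the evidence is summed.

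In our setting, an agent whose random action has second moment $\Sigma$ measures a parameter error $u$ through $\|u\|_\Sigma^2$. The direct analogue of the shifted divergence is $\min_{\|\delta\|\le\varepsilon}\|u-\delta\|_\Sigma^2$. To obtain a loss whose gradient can be estimated from one observation, we replace the constraint by a penalty:

$$\min_{\delta\in\mathbb R^d}\Big\{\|u-\delta\|_\Sigma^2+\frac{\|\delta\|^2}{d}\Big\}=\|u\|_A^2,\qquad A=\Sigma(I+d\Sigma)^{-1}.\tag{1}$$

The identity follows by diagonalizing $\Sigma$. Note that $A\preceq I/d$.

## 3 Lower Bound for Regret

Define

$$\Phi(\varepsilon)=\min\{MT,d\sqrt{MT}\}+M\min\{\varepsilon T,d\sqrt T\}+M\sqrt{\min\{d,T\}}.$$

**Theorem 1:** For all $d,M,T\ge1$ and $\varepsilon\in[0,2]$, we have $R^*(\varepsilon)\ge\Phi(\varepsilon)/12$. This holds even with Gaussian noise, action sets fixed in advance and unlimited communication.

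The proof is in Appendix A.1. The terms have different origins:

- The first is the cost of learning a common parameter, and the second is the cost of heterogeneity. Together they are the bound of Do et al. (2023), stated without a restriction on $T$.
- The third is the cost of simultaneous play. All agents may meet a new direction before any of them has reported on it.

## 4 Clus-Lin Algorithm

The algorithm sums the shifted evidence (1) over agents and rounds.

**Algorithm 1: Clus-Lin**

**Input:** a working width $w\ge\omega$. Set $\gamma=d/w$ and $v=nw^2/d$.

**Initialize:** the server holds $V=vI$, $b=0$ and $\hat\theta=0$. Agent $m$ holds $W_m=0$ and $b_m=0$.

In each round $t$:

1. Each agent $m$ chooses a distribution $p$ on $\mathcal X_{t,m}$ that maximizes
$$\gamma\,\mathbb E_{x\sim p}\langle x,\hat\theta\rangle+\log\det\Sigma(p),\qquad \Sigma(p)=\mathbb E_{x\sim p}[xx^\top].$$
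The determinant is taken on the span of $\mathcal X_{t,m}$. Call the maximizer $p_{t,m}$ and its matrix $\Sigma_{t,m}$.
2. Each agent independently plays $x_{t,m}\sim p_{t,m}$ and computes
$$A_{t,m}=\Sigma_{t,m}(I+d\Sigma_{t,m})^{-1},\qquad g_{t,m}=(I+d\Sigma_{t,m})^{-1}x_{t,m}\,y_{t,m}.$$
It adds $A_{t,m}$ to $W_m$ and $g_{t,m}$ to $b_m$.
3. If $\operatorname{tr}(V^{-1}W_m)>1/M$ for some $m$, the agents synchronize. The server adds $\sum_mW_m$ to $V$ and $\sum_mb_m$ to $b$, then broadcasts $V$ and $\hat\theta=V^{-1}b$. All local sums are reset.

**Theorem 2:** For every instance and every $w\ge\omega$, Clus-Lin synchronizes at most $2Md\Lambda$ times and satisfies

$$R\le52\Big(2+\frac{\rho^2}{w^2}\Big)\big(wMT+M\sqrt N\big).\tag{2}$$

On a cluster of width $\varepsilon$, the choice $w=\max\{\varepsilon,\omega\}$ gives

$$R\le130\Big(d\sqrt{MT\Lambda}+\varepsilon MT+M\sqrt{\min\{T,d\Lambda\}}\Big).\tag{3}$$

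Consequently, $\Phi(\varepsilon)/12\le R^*(\varepsilon)\le C\sqrt\Lambda\,\Phi(\varepsilon)$.

The proof is in Appendix A.2. Three features of the algorithm are worth noting:

- **The shift is cheap for decisions.** Ignoring a shift $\delta$ costs at most $2\|\delta\|$ in regret. The penalty in (1) makes this cost comparable to what exploration already costs.
- **The shift suppresses bias.** Since $A_{t,m}\preceq I/d$, the center $\theta^\circ$ has average loss at most $\rho^2/d$. Under the unshifted loss this can be $\rho^2$. The saving of $d$ in squared error removes the factor $\sqrt d$ from the regret.
- **The computation is local.** Step 1 is a concave maximization over the agent's own action set. The other steps are operations on $d\times d$ matrices.

## 5 Discussion

The table compares the guarantees, omitting logarithms and the cost of simultaneous play.

| Method | Cost of heterogeneity | Improves on separate learning when |
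|---|---|---|
| H-LinUCB | $\varepsilon dMT$ | $\varepsilon\ll1/\sqrt T$ |
| Misspecified linear bandit | $\varepsilon\sqrt d\,MT$ | $\varepsilon\ll\sqrt{d/T}$ |
| Clus-Lin | $\varepsilon MT$ | $\varepsilon\ll d/\sqrt T$ |

By Theorem 1, the last range cannot be extended. For example, take $\varepsilon=\sqrt{d/T}$, $M\ge d$ and $T\ge d^2$. Both earlier guarantees are then of order $Md\sqrt T$, the same as for separate learning. Clus-Lin attains the optimal order $M\sqrt{dT}$.

## 6 Misspecification of Cluster Widths

Bound (2) does not require a correct width. Overestimating the spread gives a leading term of order $wMT$, while underestimating it gives $(\rho^2/w)MT$. The next theorem describes what is possible with no estimate.

**Theorem 3:**

(a) There is an algorithm, given only $d,M,T$, that satisfies on every instance

$$R\le C\big(d\sqrt{MT\Lambda}+M\sqrt N+\rho MT\Lambda\big).$$

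(b) Any algorithm whose regret is at most $Md/8$ on all instances of width $0$ has regret at least $MT/(8\sqrt d)$ on some instance of width $2$.

Part (a) is within $O(\Lambda)$ of the minimax rate simultaneously for all $\varepsilon\le d/\sqrt T$. The algorithm runs copies of Clus-Lin with geometrically spaced widths and restarts when a test on their rewards fails. Such a grid is used by Foster et al. (2020), and related tests appear in Wei and Luo (2021).

Part (b) rules out adaptation to all widths. For $T=d^4$ and $M=d^5$, we have $\Phi(0)=2M\sqrt d$ and $\Phi(2)=O(Md^3)$. Every algorithm therefore loses a factor $\Omega(\sqrt d)$ at one of these two widths, although $\Lambda=O(\log d)$.

## 7 Limitations and Future Work

A factor $\sqrt\Lambda$ remains between the bounds. The guarantees concern expected collective regret, and the constants are not optimized. We report no experiments. Identity (1) uses Euclidean geometry, so other norms need a separate analysis.

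We do not claim that the amount of communication is optimal, and the algorithm of Theorem 3(a) communicates in every round. Theorem 3(b) uses adaptive action sets. Whether full adaptation is possible when the sets are fixed in advance remains open.

## 8 Conclusion

We determined the minimax regret of heterogeneous linear contextual bandits up to a square-root logarithmic factor. Allowing each agent a shift before its evidence is pooled, as Clus-UCB does for arms, makes the cost of heterogeneity independent of the dimension. Collaboration then helps throughout the range permitted by the lower bound, and the width need not be known within that range.

## A Appendix

### A.1 Proof of Theorem 1

Let the noise be standard Gaussian. We bound each term of $\Phi$ separately, using the standard hypercube argument for the first two.

Let every action set be $\{\pm1/\sqrt d\}^d$. Consider a parameter $r\sigma/\sqrt d$ with $\sigma$ uniform on $\{\pm1\}^d$. An action incurs regret $2r/d$ for each coordinate whose sign differs from that of $\sigma$.

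Suppose that $k$ observations in total are generated with this parameter, and that $r\le d/(2\sqrt k)$. Flipping one coordinate of $\sigma$ changes each of their means by $2r/d$. The KL divergence between the two laws of the interaction is therefore at most $2kr^2/d^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Each coordinate of each action is thus wrong with probability at least $1/4$, averaged over $\sigma$. The average regret per decision is at least $r/2$.

- Give all agents the same $\sigma$, with $k=n$ and $r=\min\{1,d/(2\sqrt n)\}$. The regret is at least $\frac14\min\{n,d\sqrt n\}$.
- Give the agents independent signs, with $k=T$ and $r=\min\{\varepsilon/2,d/(2\sqrt T)\}$. The width is at most $\varepsilon$, and the regret is at least $\frac M4\min\{\varepsilon T,d\sqrt T\}$.

For the third term, let $k=\min\{d,T\}$ and give all agents the parameter $k^{-1/2}\sum_{j\le k}\sigma_je_j$. Offer $\{\pm e_t\}$ in rounds $t\le k$ and $\{0\}$ afterwards. The sign $\sigma_t$ is independent of all earlier observations, so each decision in the first $k$ rounds has expected regret $1/\sqrt k$. The total is $M\sqrt k$.

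The largest of the three bounds is at least $\Phi(\varepsilon)/12$. ∎

### A.2 Proof of Theorem 2

Let $\mathcal F_t$ contain everything before round $t$, together with the action sets of round $t$. Then $p_{t,m}$, $A_{t,m}$ and the decision to synchronize in round $t$ are $\mathcal F_t$-measurable. Define the conditional regret

$$r_{t,m}=\max_{x\in\mathcal X_{t,m}}\langle x,\theta_m\rangle-\mathbb E_{x\sim p_{t,m}}\langle x,\theta_m\rangle.$$

For later use we allow subsampling. Each agent independently uses its vector $g_{t,m}$ with probability $q\in(0,1]$, in which case it divides the vector by $q$. Otherwise it sets $g_{t,m}=0$. The matrix $A_{t,m}$ is always added. Algorithm 1 is the case $q=1$.

Since $\mathbb E[y_{t,m}^2\mid\mathcal F_t,x_{t,m}]\le2$, we have

$$\mathbb E[g_{t,m}\mid\mathcal F_t]=A_{t,m}\theta_m,\qquad \mathbb E[g_{t,m}g_{t,m}^\top\mid\mathcal F_t]\preceq\frac2q\,\Sigma_{t,m}(I+d\Sigma_{t,m})^{-2}\preceq\frac2qA_{t,m}.$$

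Put $A_t=\sum_mA_{t,m}$ and $\xi_t=\sum_m(g_{t,m}-A_{t,m}\theta_m)$. The summands of $\xi_t$ are conditionally uncorrelated, so

$$\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad \mathbb E[\xi_t\xi_t^\top\mid\mathcal F_t]\preceq\frac2qA_t.\tag{4}$$

We will prove that

$$\mathbb E\sum_{t,m}r_{t,m}\le52\kappa\,(wn+M\sqrt N),\qquad \kappa=1+\frac{\rho^2+\omega^2/q}{w^2}.\tag{5}$$

**Step 1: One decision.** We claim that, for every $s\in\mathbb R^d$,

$$r_{t,m}\le4w+\frac\gamma2\|\theta_m-\hat\theta-s\|_{A_{t,m}}^2+2\|s\|.\tag{6}$$

Let $x^*$ be an optimal action and $\bar x$ the mean of $p_{t,m}$. Write $\Sigma=\Sigma_{t,m}$, and let $\Sigma^\dagger$ be its pseudoinverse. The range of $\Sigma$ is the span of $\mathcal X_{t,m}$, because the log-determinant is finite at the maximizer. Moving mass from $p_{t,m}$ towards $x^*$ cannot increase the objective, so

$$\gamma\langle x^*-\bar x,\hat\theta\rangle+\|x^*\|_{\Sigma^\dagger}^2\le\operatorname{rank}\Sigma\le d.$$

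Write $\theta_m-\hat\theta=u+\delta+s$ with $\delta$ arbitrary. By Cauchy–Schwarz and Jensen's inequality,

$$\langle x^*,u\rangle\le\frac{\|x^*\|_{\Sigma^\dagger}^2}{\gamma}+\frac\gamma4\|u\|_\Sigma^2,\qquad -\langle\bar x,u\rangle\le\|u\|_\Sigma\le\frac1\gamma+\frac\gamma4\|u\|_\Sigma^2.$$

Since $\|x^*-\bar x\|\le2$, we also have

$$\langle x^*-\bar x,\delta+s\rangle\le2\|\delta\|+2\|s\|\le\frac{2d}\gamma+\frac{\gamma}{2d}\|\delta\|^2+2\|s\|.$$

Adding these bounds gives

$$r_{t,m}\le\frac{3d+1}\gamma+\frac\gamma2\Big(\|u\|_\Sigma^2+\frac{\|\delta\|^2}d\Big)+2\|s\|.$$

Minimize over $\delta$ using (1), and note that $(3d+1)/\gamma\le4w$. This proves (6).

**Step 2: Counting epochs.** An *epoch* is a block of rounds ending in a synchronization. For the analysis, we also synchronize after round $T$.

Fix an epoch with last round $\tau$. Let $V,\hat\theta$ be the server's values at its start and $V^+,\hat\theta^+$ those at its end. Let $W'$ and $\xi'$ be the sums of $A_t$ and $\xi_t$ over the rounds of the epoch before $\tau$. Then $V^+=V+W'+A_\tau$. No agent triggered before $\tau$, so

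$$\operatorname{tr}(V^{-1}W')\le1,\qquad\text{and hence}\qquad W'\preceq V.$$

Let $G=\log\det V^+-\log\det V$. Since $A_{t,m}\preceq I/d$ and $v\ge d\Lambda\ge1$,

$$\sum_{\text{epochs}}G\le d\log\Big(1+\frac n{dv}\Big)\le d\Lambda.\tag{7}$$

A triggered synchronization has $G\ge\log(1+1/M)\ge1/(2M)$. There are therefore at most $2Md\Lambda$ of them.

Call an epoch *novel* if $A_\tau\not\preceq V$. A novel epoch has $G\ge\log2$, so there are at most $\min\{T,d\Lambda/\log2\}\le2N$ novel epochs.

**Step 3: Total estimation error.** For the fixed epoch, define

$$F(\theta)=\|\theta-\hat\theta\|_V^2+\sum_{t\in\text{epoch}}\sum_m\|\theta-\theta_m\|_{A_{t,m}}^2.$$

Let $\tilde\theta$ be its minimizer, and put $F^*=F(\tilde\theta)$ and $s=\tilde\theta-\hat\theta$. Then $\|s\|_V^2\le F^*$, and the update rule gives

$$\hat\theta^+=\tilde\theta+(V^+)^{-1}(\xi'+\xi_\tau).$$

The function $F$ is quadratic with Hessian $2V^+$. If the epoch has $\ell$ rounds, then $A_{t,m}\preceq I/d$ gives

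$$\|\tilde\theta-\theta^\circ\|_{V^+}^2=F(\theta^\circ)-F^*\le\|\hat\theta-\theta^\circ\|_V^2+\frac{\ell M\rho^2}d-F^*.\tag{8}$$

The quantities $\tilde\theta$, $V^+$ and $\xi'$ are $\mathcal F_\tau$-measurable. By (4) and $V^+\succeq V$,

$$\mathbb E\big[\|\hat\theta^+-\theta^\circ\|_{V^+}^2\mid\mathcal F_\tau\big]\le\|\tilde\theta-\theta^\circ\|_{V^+}^2+2\langle\tilde\theta-\theta^\circ,\xi'\rangle+\|\xi'\|_{V^{-1}}^2+\frac2q\operatorname{tr}\big((V^+)^{-1}A_\tau\big).$$

Because the action sets are adaptive, $\tilde\theta$ may depend on $\xi'$. We therefore write $\tilde\theta=\hat\theta+s$ and bound

$$2\langle\tilde\theta-\theta^\circ,\xi'\rangle\le2\langle\hat\theta-\theta^\circ,\xi'\rangle+\tfrac12F^*+2\|\xi'\|_{V^{-1}}^2.$$

The event that round $t$ belongs to this epoch and precedes $\tau$ lies in $\mathcal F_t$. On that event, $V$ and $\hat\theta$ are already determined. Hence (4) implies

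$$\mathbb E\langle\hat\theta-\theta^\circ,\xi'\rangle=0,\qquad \mathbb E\|\xi'\|_{V^{-1}}^2\le\frac2q\,\mathbb E\operatorname{tr}(V^{-1}W').$$

The inequality $z\le2\log(1+z)$ on $[0,1]$ and the concavity of $\log\det$ give

$$\operatorname{tr}(V^{-1}W')\le2\log\frac{\det(V+W')}{\det V},\qquad \operatorname{tr}\big((V^+)^{-1}A_\tau\big)\le\log\frac{\det V^+}{\det(V+W')}.$$

Combining these estimates with (8) yields

$$\mathbb E\|\hat\theta^+-\theta^\circ\|_{V^+}^2+\tfrac12\mathbb EF^*\le\mathbb E\Big[\|\hat\theta-\theta^\circ\|_V^2+\frac{\ell M\rho^2}d+\frac{12}qG\Big].$$

Sum over epochs, padding with empty epochs so that there are exactly $T$. The squared norms telescope, and the first equals $v\|\theta^\circ\|^2\le v$. Using (7) and $d\Lambda=n\omega^2/d$, we obtain

$$\mathbb E\sum_{\text{epochs}}F^*\le2\Big(v+\frac{n\rho^2}d+\frac{12d\Lambda}q\Big)\le24\kappa v.\tag{9}$$

**Step 4: Summing the regret.** Inequality (6) holds pathwise for every vector $s$. In the last round of a novel epoch, apply it with $s=\tilde\theta-\hat\theta$. In every other round, apply it with the zero vector and use

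$$\|\theta_m-\hat\theta\|_{A_{t,m}}^2\le2\|\theta_m-\tilde\theta\|_{A_{t,m}}^2+2\|s\|_{A_{t,m}}^2.$$

Within an epoch, the matrices of these other rounds sum to at most $2V$. Also, $\|s\|^2\le F^*/v$ because $V\succeq vI$. The sum of $r_{t,m}$ over the epoch is therefore at most

$$4w\ell M+2\gamma F^*+2M\sqrt{F^*/v}\;\mathbb 1\{\text{the epoch is novel}\}.$$

There are at most $2N$ novel epochs. By Cauchy–Schwarz, (9) and $\gamma v=wn$,

$$\mathbb E\sum_{t,m}r_{t,m}\le4wn+48\kappa wn+2M\sqrt{48\kappa N}.$$

This proves (5). Taking $q=1$ gives (2), and $\rho^2\le\varepsilon^2/2$ gives (3).

**Step 5: The minimax bound.** If $d\sqrt n\ge n$, use the trivial bound $R\le2n$. If $\varepsilon T\ge d\sqrt T$, let each agent run Clus-Lin alone. By (3) with one agent and width zero, the total regret is at most $CMd\sqrt{T\Lambda}$. In the remaining case, use (3) directly. In each case the regret is at most $C\sqrt\Lambda\,\Phi(\varepsilon)$. ∎

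### A.3 Proof of Theorem 3

**Part (a).** Let $w_j=2^j(\omega+M\sqrt N/n)$ for $j\ge0$, and let $J$ be the first index with $w_J\ge1$.

The algorithm runs in phases $i=0,1,\dots,J$. Phase $i$ starts fresh copies $j=i,\dots,J$ of Clus-Lin. Copy $j$ has width $w_j$ and subsampling probability $q_j$, where

$$q_j=\tfrac23\,3^{-(j-i)}\quad(j>i),\qquad q_i=1-\sum_{j>i}q_j.$$

Thus $\frac23\,3^{-(j-i)}\le q_j\le3^{-(j-i)}$ for all $j\ge i$.

In each round, each agent independently draws a copy from $(q_j)$, plays from that copy's distribution, and gives it the observation. The server keeps the running sums

$$D_j=\sum_{(t,m)\text{ in the phase}}y_{t,m}\Big(\frac{\mathbb 1\{\text{agent }m\text{ drew copy }j\text{ in round }t\}}{q_j}-1\Big).$$

A phase $i<J$ ends after the first round in which $D_j>c\,w_jn$ for some $j\ge i$, where $c=9000$. Phase $J$ lasts until the horizon.

Fix a phase $i$ and condition on the history at its start. Let $R_j$ be the running sum of the conditional regrets of copy $j$, whether or not it was drawn. Then $\bar R=\sum_jq_jR_j$ is the running conditional regret of the algorithm. These processes are nonnegative and nondecreasing.

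We can apply (5) to each copy by giving it the action set $\{0\}$ after the phase ends. We have $\omega^2/(q_jw_j^2)\le3/2$ and $M\sqrt N\le w_jn$. At the end of the phase, therefore,

$$\mathbb ER_j\le364\,w_jn\qquad\text{whenever }w_j\ge\rho.\tag{10}$$

Moreover, $D_j=\bar R-R_j+Z_j$, where $Z_j$ is a martingale to which each decision contributes conditional variance at most $2/q_j$. Doob's $L^2$ inequality and $\sqrt n\le w_in$ give

$$\mathbb E\max_t|Z_j|\le2\sqrt{2n/q_j}\le4(\sqrt3/2)^{j-i}\,w_jn.\tag{11}$$

Let $k\le J$ be the first index with $w_k\ge\rho$.

*Phases $i<k$.* Just before the last round of the phase, $D_k\le c\,w_kn$. The last round costs at most $2M\le2w_kn$. Hence, at the end of the phase,

$$\bar R\le(c+2)w_kn+R_k+\max_t|Z_k|.$$

By (10) and (11), the expected regret of the phase is at most $Cw_kn$.

*Phases $i\ge k$.* Now (10) applies to every copy, so

$$\mathbb E\bar R\le364\,w_in\sum_{l\ge0}(2/3)^l=1092\,w_in.$$

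The test can end the phase only if $\bar R>c\,w_in/2$ or $\max_t|Z_j|>c\,w_jn/2$ for some $j$. By Markov's inequality and (11), this has probability at most $(2184+60)/c<1/4$. Phase $k+l$ is therefore reached with probability at most $4^{-l}$. These phases contribute at most $1092\,w_kn\sum_{l\ge0}2^{-l}$ in total.

Altogether, $R\le C(1+k)w_kn$. If $k=0$, this is $C(d\sqrt{n\Lambda}+M\sqrt N)$. Otherwise $w_k\le2\rho$ and $2^k\le2\sqrt n$, so it is at most $C\rho n\Lambda$.

**Part (b).** Put $\Delta=1/(3\sqrt d)$. Each agent has a pointer $j$, initially $1$. It is offered $\{0,e_j\}$ while $j\le d$, and $\{0\}$ afterwards. Action $0$ pays zero. Action $e_j$ pays a value in $\{\pm1\}$ whose mean is the $j$-th coordinate of the agent's parameter.

Let $P_+$, $P_-$ and $P_0$ be the laws on $\{\pm1\}$ with means $\Delta$, $-3\Delta$ and $-\Delta$. Then $P_0=(P_++P_-)/2$. Put $\pi(y)=\min\{P_+(y),P_-(y)\}$, so that $\sum_y\pi(y)=1-2\Delta$.

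We compare two environments, both with parameters of norm at most one:

- In the *homogeneous* environment, every coordinate of every parameter is $-\Delta$.
- In the *mixed* environment, all these coordinates are independent and uniform on $\{\Delta,-3\Delta\}$.

In both, the pointer can move only when the agent plays $e_j$. If it observes $y$ and the true law is $P$, the pointer stays with probability $\pi(y)/P(y)$ and otherwise advances by one.

In the mixed environment, the outcome $(y,\text{stay})$ has probability $\pi(y)$ under either value of the current coordinate. An advance brings up a fresh coordinate. By induction, the agents' current coordinates remain independent and uniform given the observed history. The outcome $(y,\text{advance})$ thus has conditional probability $P_0(y)-\pi(y)$. Both probabilities are the same in the homogeneous environment, so the observed histories have the same law.

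In the homogeneous environment, each nonzero action costs $\Delta$ and advances a pointer with probability $2\Delta$. Regret at most $Md/8$ therefore allows at most $Md/4$ advances in expectation. Hence, in both environments, the expected number of agents whose pointer ever reaches $d+1$ is at most $M/4$.

In the mixed environment, an agent with $j\le d$ has conditional expected regret $\Delta/2$ for action $0$ and $3\Delta/2$ for action $e_j$. The total regret is therefore at least

$$\frac{3M}4\cdot T\cdot\frac\Delta2=\frac{MT}{8\sqrt d}.$$

Some fixed choice of the parameters has regret at least this average, and its width is at most $2$. ∎
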